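# Trading Hidden States for Accuracy in Above Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above Threshold reports the first query in a stream whose answer is large. Its privacy rests on one hidden value, the noisy threshold. Liu, Wang and Zhang modeled a discretized version as a finite hidden Markov model and found that it is not differentially private for any budget. We ask what the best implementation with $k$ hidden states can achieve. For $k\ge2$, we show that its error on $T$ queries under $\epsilon$-differential privacy is $O((\ln T+\ln^2T/k)/\epsilon)$ and $\Omega((\ln T+\ln^2T/(k\ln k))/\epsilon)$. Thus one hidden bit gives error $O(\ln^2T/\epsilon)$, and no constant amount of memory improves this order. The classical error $O(\ln T/\epsilon)$ takes $(1+o(1))\log_2\ln T$ bits. The lower bound allows arbitrary data-dependent transitions and also holds for approximate privacy with small $\delta$. If the hidden state is drawn once and never changed, as a noisy threshold is, the upper bound is tight for every $k$.

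## 1 Introduction

Above Threshold is a basic building block of differentially private algorithms [7,8]. It reads a stream of query answers, outputs $\bot$ while they are small, and halts with $\top$ at the first large one. Its privacy budget $\epsilon$ does not depend on the length of the stream. On $T$ queries, it is likely to be correct on all answers outside a band of width $O(\ln T/\epsilon)$ around the threshold. We call this width the *margin*.

Between queries, the mechanism remembers a noisy threshold with infinitely many possible values. A device with bounded memory cannot do this, and neither can a finite model given to a verifier. Liu, Wang and Zhang [13] met this difficulty when verifying Pufferfish privacy [12], a generalization of differential privacy, in hidden Markov models (HMMs). They replaced the Laplace noise by truncated geometric noise and showed that the resulting mechanism has unbounded privacy loss.

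Their counterexample concerns one discretization. It leaves open whether some other finite HMM is both private and accurate, and how many states it needs. A finite HMM need not store a threshold at all. It may resample its state, record past answers, or use its states as a random timer.

In this work, we determine the best margin for every number of states $k$, up to a factor $O(\ln k)$. To our knowledge, this trade-off has not been studied before. The standard packing argument [11] gives the lower bound $\Omega(\ln T/\epsilon)$, which does not depend on memory. Our contributions are as follows.

1. We show that part of the failure in [13] is inherent. Every private finite-state mechanism has a horizon beyond which it is inaccurate, however far below the threshold the small answers lie (Section 3).
2. For a given horizon $T$, we construct a $k$-state mechanism with margin $O((\ln T+\ln^2T/k)/\epsilon)$. It is $\epsilon$-differentially private on streams of every length (Section 4).
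3. We prove that this margin is optimal, up to a constant, among mechanisms whose hidden state never changes (Section 5.2).
4. Our main result is that every $k$-state mechanism needs margin $\Omega((\ln T+\ln^2T/(k\ln k))/\epsilon)$ (Section 5.3). Changing the hidden state therefore gains at most a factor $O(\ln k)$.

## 2 Preliminaries

Inequalities between vectors, matrices or words of equal length are entrywise. We write $\|A\|$ for the largest absolute row sum of a $d\times d$ matrix $A$. This norm is submultiplicative, stochastic matrices have norm $1$, and $|\operatorname{tr}A|\le d\|A\|$.

A *generator* is a matrix $Q$ with nonnegative off-diagonal entries and zero row sums. For $t>0$, its *resolvent*
$$R_t=(I-tQ)^{-1}=\int_0^\infty e^{-a}e^{atQ}\,da$$
is stochastic and satisfies
$$tQR_t=tR_tQ=R_t-I,\qquad R_tR_{2t}=2R_{2t}-R_t. \tag{1}$$

We use the following form of the matrix-forest theorem [3, Theorem 3′ and Proposition 1]. For every $d\times d$ generator there are $r\le d-1$, positive numbers $\sigma_0,\dots,\sigma_r$, and stochastic matrices $J_0,\dots,J_r$ such that, for all $t>0$,
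$$R_t=\frac{\sum_i\sigma_it^iJ_i}{\sum_i\sigma_it^i},\qquad \operatorname{tr}J_i=d-i. \tag{2}$$
Here $\sigma_i$ is the total weight of the spanning rooted forests with $i$ arcs. The entry $J_i(s,s')$ is the fraction of this weight in which $s$ has root $s'$. The trace counts the roots.

## 3 Above Threshold as a Hidden Markov Model

### 3.1 Monitors

We shift the query answers and clip them to $\{0,\dots,m\}$, so that $0$ means clearly small and $m$ means clearly large. Clipping does not increase sensitivity. Conversely, a lower bound on this range applies to every larger range.

**Definition 1.** A *$k$-state monitor with margin $m$* consists of a set $S$ of $k$ hidden states, an initial distribution $\pi$ on $S$, and stochastic matrices $P_0,\dots,P_m$ on $S\cup\{\top\}$ with $P_x(\top,\top)=1$. On answer $x$, it makes a transition according to $P_x$. It outputs $\bot$ if the new state is in $S$. Otherwise it outputs $\top$ and halts. The monitor is *static* if $P_x(s,s')=0$ for all $x$ and all distinct $s,s'\in S$.

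Transition probabilities are arbitrary real numbers, and only memory kept between queries is counted. As in an HMM, the matrices do not depend on time.

A *stream* is a word $w=x_1\cdots x_n$ over $\{0,\dots,m\}$. We put $P_w=P_{x_1}\cdots P_{x_n}$. Two streams of equal length are *neighbors* if they differ by at most $1$ in each position. Every such pair arises from counting queries on neighboring data sets: let the entries be bit strings, and let the $i$-th query count the ones in position $i$.

**Definition 2.** A monitor is *$(\epsilon,\delta)$-private up to $T$* if
$$\Pr(O\mid w)\le e^\epsilon\Pr(O\mid w')+\delta$$
for all neighbors $w,w'$ of length at most $T$ and all sets $O$ of output sequences. It is *$\epsilon$-private* if this holds with $\delta=0$ for every $T$.

**Definition 3.** A monitor *errs* if it outputs $\top$ on answer $0$ or $\bot$ on answer $m$. It is *$(T,\beta)$-accurate* if it errs with probability at most $\beta$ on each stream of length at most $T$.

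*Example 1.* The discrete Above Threshold of [13, Section 6.3], with threshold $2$, is a static three-state monitor. Its state is the noisy threshold, with distribution $(\frac1{20},\frac3{20},\frac45)$. In the highest state, it continues with probability $\frac23$ on answer $1$ and $\frac13$ on answer $2$. As shown there, the probabilities of $\bot^n\top$ on the neighbors $1^n2$ and $2^n1$ have ratio greater than $\frac{16}{11}2^n$. ∎

*Example 2.* A one-state monitor halts on answer $x$ with some probability $a_x$. If it is $\epsilon$-private, then $(1-a_x)^n$ and $(1-a_{x+1})^n$ are within a factor $e^\epsilon$ for all $n$. All $a_x$ are therefore equal, and the monitor is not even $(1,\frac13)$-accurate. Without privacy, one state and margin $1$ suffice. ∎

### 3.2 Finite Memory Forces a Finite Horizon

The classical mechanism does not need to know $T$. It stays accurate for as long as we wish, provided the small answers are small enough. No private finite-state mechanism has this property.

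**Proposition 1.** Fix $k$ hidden states, an initial distribution, and a matrix $P_x$ for every integer $x\le0$. Suppose the resulting mechanism is $\epsilon$-private. Then there is a $T$ such that, for every $m\geq1$, its restriction to $\{-m,\dots,0\}$, viewed as a monitor with margin $m$, is not $(T,\frac13)$-accurate.

*Proof.* Let $u_{m,n}$ be the probability of $\bot^n\top$ on $n$ answers $-m$ followed by the answer $0$. Put $U_m(z)=\sum_nu_{m,n}z^n$. Then $U_m(z)=\pi(I-zM)^{-1}h$, where $M$ is the restriction of $P_{-m}$ to $S$ and $h(s)=P_0(s,\top)$.

Since $\sum_nu_{0,n}\le1$, the rational function $U_0$ has no pole in the closed unit disc. Its series thus converges for $|z|<1/\rho$, for some $0<\rho<1$. Privacy gives $u_{m,n}\le e^{\epsilon m}u_{0,n}$, so every $U_m$ converges there too.

In lowest terms, $U_m=A/D$, where $\deg A<k$ and $D$ is a product of at most $k$ factors $1-\lambda z$ with $|\lambda|\le\rho$. Since $A=DU_m$ and $0\le u_{m,n}\le1$, the coefficients of $A$ have absolute value at most $2^k$. Hence $U_m(1)\le k2^k(1-\rho)^{-k}$ for every $m$. Accuracy would require $U_m(1)\ge2T/3$. ∎

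We therefore design a monitor to be accurate up to a given horizon. We still require it to be private beyond that horizon.

## 4 A Private Mechanism with $k$ States

### 4.1 Algorithm and Model

Let $T\ge1$, $0<\beta<1$ and $\epsilon>0$. Put $\mu=\beta/(4T)$ and $\ell=\ln(1/\mu)$. For $2\le k\le\ell+1$, define
$$\Delta=\frac{2\ell}{k-1}\ge2,\qquad \eta=\frac{\epsilon}{6\Delta},\qquad m=\left\lceil\frac{3\ell}{\eta}\right\rceil .$$

The states are $0,\dots,k-1$. A state $j\le k-2$ has *gain* $\theta_j=2^{-j}$. These states have total initial probability $1-\beta/4$, with $\pi(j)$ proportional to $e^{-j\Delta}$. The last state has $\theta_{k-1}=0$ and $\pi(k-1)=\beta/4$.

> **Algorithm 1** Finite-State Above Threshold
>
> 1. Draw $j$ from $\pi$.
> 2. On each answer $x$, halt with $\top$ with probability
> $$a_j(x)=1-\exp\bigl(-\mu(1+\theta_je^{\eta x})\bigr),$$
> and otherwise output $\bot$.

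In Example 1, long runs of $\bot$ come from a state whose halting rate depends on the data. In Algorithm 1 they come from the last state, which ignores the data. The intermediate states make the passage to this state gradual, as seen by an observer.

*Example 3.* For $k=2$, the mechanism tosses one hidden coin. With probability $\beta/4$, it ignores the answers and halts at a geometrically distributed time. Otherwise it applies an independent noisy test to each answer. No noisy threshold is stored. ∎

### 4.2 Differential Privacy Analysis

**Theorem 1.** Algorithm 1 is a static, $\epsilon$-private and $(T,\beta)$-accurate $k$-state monitor with margin
$$m=\left\lceil\frac{36\ln^2(4T/\beta)}{(k-1)\epsilon}\right\rceil .$$

*Proof.* We first check accuracy. The last state is drawn with probability $\beta/4$. The probability of halting on some answer $0$ is at most $2\mu T=\beta/2$. For $j\le k-2$ we have $\mu\theta_je^{\eta m}\ge e^{-\ell}2^{-\ell}e^{3\ell}\ge e^\ell$. Such a state passes the first answer $m$ with probability at most $\exp(-e^\ell)\le\mu\le\beta/4$. The three bounds sum to $\beta$.

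For privacy, the probability of $\bot^{n-1}\top$ on $x_1\cdots x_n$ is $e^{-\mu(n-1)}\Phi(\Lambda)$, where
$$\Phi(\Lambda)=\sum_jc_je^{-\theta_j\Lambda},\qquad c_j=\pi(j)a_j(x_n),\qquad \Lambda=\mu\sum_{i<n}e^{\eta x_i}.$$
Recall that $1-e^{-by}\le b(1-e^{-y})$ for $b\ge1$ and $y\ge0$. Passing to a neighbor therefore changes each $c_j$ by a factor of at most $e^\eta$. It also changes $\Lambda$ by a factor of at most $e^\eta$.

We claim that $c_j\le2e^\Delta c_{j+1}$. For $j\le k-3$, this follows from $a_j\le2a_{j+1}$. For $j=k-2$, it follows from
$$c_{k-2}\le e^{-(k-2)\Delta}=e^\Delta\mu^2,\qquad c_{k-1}\ge\frac\beta4\cdot\frac\mu2\ge\frac{\mu^2}2 .$$

Put $y_j=\theta_j\Lambda$, so that $y_{j+1}\le y_j/2$. If $y_j>4\Delta$, then $j\le k-2$ and
$$y_jc_je^{-y_j}\le2e^\Delta y_je^{-y_j/2}\,c_{j+1}e^{-y_{j+1}}\le8\Delta e^{-\Delta}c_{j+1}e^{-y_{j+1}}\le3c_{j+1}e^{-y_{j+1}}.$$
Adding the terms with $y_j\le4\Delta$, we obtain
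$$0\le-\Lambda\Phi'(\Lambda)\le(4\Delta+3)\Phi(\Lambda).$$
Thus $\ln\Phi$ is $(4\Delta+3)$-Lipschitz in $\ln\Lambda$. The total change in log-probability is at most $(4\Delta+4)\eta\le\epsilon$. For $n=1$, only the $c_j$ change.

Finally, the monitor halts almost surely on every infinite stream. After extending both neighbors by zeros, the probability of $\bot^n$ is a sum of probabilities of the form just treated. It obeys the same bound. ∎

If $k>\ell+1$, we use only $\lfloor\ell\rfloor+1$ states and obtain margin at most $\lceil72\ell/\epsilon\rceil$.

## 5 Lower Bounds

Throughout this section and the appendices, $L=\ln T$, and $T$ exceeds a sufficiently large absolute constant. We assume $0<\epsilon\le1$. A monitor is *admissible* if it is $(T,\frac13)$-accurate and $(\epsilon,\epsilon/T)$-private up to $T$. This privacy requirement is weaker than the one met by Algorithm 1.

### 5.1 Normalization

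For a word $w$, let $g(w)$ be the probability that the monitor reads $w$ without halting and then halts on a further answer $m$. Call a monitor *normalized* if
$$g(0^n)\ge\tfrac23\quad\text{for }0\le n<T, \tag{3}$$
$$g(w)\le e\,g(w')+3/T\quad\text{for neighbors }w\le w'\text{ of length less than }T. \tag{4}$$

**Lemma 1.** An admissible monitor with margin $m$ yields a normalized monitor on the same states with margin at most $2\epsilon m+1$. If the first is static, so is the second.

*Proof.* Let $b=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Use the matrices $P_{\min(bx,m)}$ for $0\le x\le\lceil m/b\rceil$. Accuracy gives (3). Applying privacy $b$ times gives (4), since $e^{b\epsilon}\le e$ and $be^{b\epsilon}\epsilon/T\le3/T$. ∎

For a normalized monitor, iterating (4) gives
$$g(y^n)\le e^{x-y}\bigl(g(x^n)+3/T\bigr)\qquad(y\le x,\ n<T). \tag{5}$$
The numbers $g(m^n)$ are probabilities of disjoint events on the stream $mm\cdots$, so their sum is at most $1$. Summing (5) over $n<T$ with $y=0$ and $x=m$ gives $2T/3\le4e^m$. This is the standard packing bound
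$$m\ge L-\ln6. \tag{6}$$

### 5.2 Static Monitors

**Theorem 2.** There is an absolute constant $c>0$ such that every admissible static $k$-state monitor has margin
$$m\ge\frac c\epsilon\left(\ln T+\frac{\ln^2T}{k}\right).$$

The proof is in Appendix 1. For a static monitor, $g(x^n)$ is a sum of $k$ exponentials in $n$. There is a value from which it falls by a factor $T^{\Omega(1/k)}$ when $n$ doubles. By (5), this fall pays for lowering $x$ by $\Omega(L/k)$. The step can be repeated $\Omega(L)$ times.

### 5.3 General Monitors

**Theorem 3.** There is an absolute constant $c>0$ such that every admissible $k$-state monitor has margin
$$m\ge\frac c\epsilon\left(\ln T+\frac{\ln^2T}{k\ln(k+1)}\right).$$

The proof is in Appendix 2, and we outline it here. The static argument fails because a general monitor can become insensitive to its input and recover later. It can do so on several time scales. We therefore use a random stream with $k+1$ segments, each much shorter than the one before.

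We start with zeros only, where $g$ is at least a constant. We end with a stream for which $g\le T^{-1/24}$ by a packing argument. Two operations lead from one to the other.

- A *raise* increases answers by at most $1$. It costs a factor $e$, even when applied to all segments at once.
- An *insertion* adds a word whose effect on the hidden state is almost undone by the surrounding words. It costs very little and does not use privacy.

For each bound $x$ on the answers, the relevant behavior of the monitor changes at only $k$ time scales. Away from these scales it has an integer rank, which is nonincreasing in $x$. Insertions let us skip every range of $x$ over which the rank stays the same. At a well-chosen scale, only $O(k+mk\ln(k+1)/L)$ raises remain. Since $\Omega(L)$ raises are needed to bring $g$ down to $T^{-1/24}$, the bound follows.

**Corollary 1.** Consider $\epsilon$-private, $(T,\frac13)$-accurate monitors as $T\to\infty$.

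1. For each fixed $k\ge2$, the least margin is $\Theta(\ln^2T/\epsilon)$.
2. For fixed $0<a\le1$, margin $O((\ln T)^{2-a}/\epsilon)$ requires $\Omega((\ln T)^a/\ln\ln T)$ states, and $O((\ln T)^a)$ states suffice. The memory needed is thus $(a+o(1))\log_2\ln T$ bits.

*Proof.* Combine Theorems 1 and 3. ∎

We do not know whether the factor $\ln(k+1)$ in Theorem 3 can be removed. The theorem also does not cover monitors that may read the current time without storing it. We have not optimized its constants.

## 6 Related Work

*Above Threshold and its variants.* The mechanism originates in [7], and its standard analysis is in [8]. Chen and Machanavajjhala [4] and Lyu et al. [15] exhibit variants that are not private. The closest work to ours is that of Liu, Wang and Zhang [13], whose finite-state counterexample prompted our question. Algorithm 1 draws on two known ideas. Cohen et al. [5] replace the noisy threshold by a hidden pass probability with a continuous power-law distribution, and our gains are a finite analogue of it. Data-independent random stopping is used by Liu and Talwar [14] for private selection.

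*Automata and space bounds for privacy.* Chadha et al. [2] decide privacy for automata that store a real number, and Bun et al. [1] determine the complexity of verifying finite-state Boolean programs. These works analyze a given mechanism, whereas we bound the accuracy of all mechanisms of a given size. Dinur et al. [6] prove a space lower bound for privacy under cryptographic assumptions. Epasto et al. [9] prove unconditional polynomial bounds for user-level problems such as counting distinct elements. Their bounds come from the need to remember heavy users, which has no counterpart here because a monitor sees only query answers.

*Techniques.* Lemma 6 is a packing argument in the sense of Hardt and Talwar [11], applied on several time scales. Lemma 4 is an approximate form of a standard fact about idempotents of equal rank in semigroups, and the rounding formula in its proof is standard as well. Idempotents are also used to analyze probabilistic automata, for example in [10]. The matrix-forest theorem is taken from Chebotarev and Agaev [3].

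## Appendix 1

*Proof of Theorem 2.* By Lemma 1 and (6), it suffices to show that a normalized static monitor with $k\le L/30$ has $m\ge L^2/(30k)$.

Write $c_j=\pi(j)P_m(j,\top)$ and $r_j(x)=P_x(j,j)$. Then
$$g(x^n)=\sum_jc_jr_j(x)^n .$$
Number the states so that $c_1\le\dots\le c_k$, and put $s_i=T^{-1/2}+c_1+\dots+c_i$ for $0\le i\le k$. By (3) with $n=0$, we have $2/3\le s_k\le2$. Hence some $i\geq1$ satisfies
$$G^4:=s_i/s_{i-1}\ge(2\sqrt T/3)^{1/k}.$$
In particular $\ln G\ge L/(10k)\ge3$, and $c_j\ge s_i/2$ for all $j\ge i$. Let $\gamma=G^2s_{i-1}=s_i/G^2$. Then $T^{-1/2}\le\gamma<2/3$.

Suppose that $g(x^n)\le\gamma$ and $2n<T$. We have
$$g(x^{2n})\le\sum_{j<i}c_j+\sum_{j\ge i}\frac{(c_jr_j(x)^n)^2}{c_j}\le s_{i-1}+\frac{2\gamma^2}{s_i}=3s_{i-1}.$$
Let $y=\max(0,x-\lceil\ln G\rceil)$. Since $3/T\le s_{i-1}$, inequality (5) gives
$$g(y^{2n})\le4eG\,s_{i-1}\le\gamma .$$

The sequence $g(m^n)$ is nonincreasing and has sum at most $1$. Thus $g(m^n)\le\gamma$ for $n=\lceil\sqrt T\rceil$. Starting there, we can apply the step above $\lfloor L/2\rfloor$ times, because $2^{L/2}\lceil\sqrt T\rceil<T$. By (3), the answer never reaches $0$. Therefore $m\ge\lfloor L/2\rfloor\ln G\ge L^2/(30k)$. ∎

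## Appendix 2

We prove Theorem 3. Fix a normalized $k$-state monitor and let $d=k+1$. All matrices are indexed by $S\cup\{\top\}$, and $\pi(\top)=0$. By Lemma 1 and (6), it suffices to show that $m+1=\Omega(L^2/(d\ln d))$.

Let $B=C_1d^8$, where $C_1$ is a large absolute constant. We write $A\approx A'$ if $\|A-A'\|\le C/B$ for an absolute constant $C$ that does not depend on $C_1$. Every chain of such approximations below has a bounded number of steps. Multiplying by a stochastic matrix does not increase the error.

### Random words

Bold letters denote random words. For a random word $\mathbf w$, let $|\mathbf w|$ be its *expected* length, $[\mathbf w]$ the expectation of $P_{\mathbf w}$, and $g(\mathbf w)$ the expectation of $g$. Concatenations and powers always use independent copies, so $[\mathbf u\mathbf v]=[\mathbf u][\mathbf v]$.

A word has *level $x$* if all its letters are at most $x$. The word $\mathbf w\wedge y$ is obtained by replacing every letter above $y$ by $y$.

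For each level $x$ and each ordered pair of states $s\ne s'$, choose a nonempty word $w=w_{x,s,s'}$ of level $x$ that maximizes $P_w(s,s')/|w|$. A maximizer exists because the ratio is at most $1/|w|$. Define the generator
$$Q_x=\sum_{s\ne s'}\frac{P_{w_{x,s,s'}}-I}{|w_{x,s,s'}|}.$$
By this choice, every random word $\mathbf z$ of level $x$ satisfies
$$[\mathbf z](s,s')\le|\mathbf z|\,Q_x(s,s')\qquad(s\ne s'). \tag{7}$$

Give each pair $s\ne s'$ an independent Poisson clock of rate $1/|w_{x,s,s'}|$, and append $w_{x,s,s'}$ whenever the clock rings. Stop after an independent exponential time with mean $t$. The resulting random word $\mathbf r_{x,t}$ has level $x$, and
$$[\mathbf r_{x,t}]=R_{x,t}:=(I-tQ_x)^{-1},\qquad|\mathbf r_{x,t}|\le d^2t .$$

**Lemma 2.** If $\mathbf z$ has level $x$ and $R=R_{x,t}$, then $\|R[\mathbf z]R-R^2\|\le\sqrt{5|\mathbf z|/t}$.

*Proof.* Let $\psi$ be a vector with entries in $[-1,1]$, and put $\varphi=R\psi$ and $Q=Q_x$. Products and squares of vectors are entrywise. Define
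$$\Gamma(s)=\sum_{s'}Q(s,s')\bigl(\varphi(s')-\varphi(s)\bigr)^2,\qquad\text{so that}\qquad\Gamma=Q(\varphi^2)-2\varphi\,Q\varphi .$$
By (1), $|Q\varphi|\le2/t$ and $RQ(\varphi^2)\le1/t$. Hence $R\Gamma\le5/t$.

Jensen's inequality and (7) give $([\mathbf z]\varphi-\varphi)^2\le|\mathbf z|\Gamma$. A second use of Jensen's inequality gives
$$\bigl(R([\mathbf z]\varphi-\varphi)\bigr)^2\le|\mathbf z|\,R\Gamma\le5|\mathbf z|/t .$$
Since $\psi$ was arbitrary, the lemma follows. ∎

### Stable levels

Apply (2) to $Q_x$. As a function of $\ln t$, the quantity $\max_i(\ln\sigma_i+i\ln t)$ is convex and piecewise linear, with at most $d-1$ corners. We call the corresponding values of $t$ the *breakpoints* of level $x$.

Suppose $[t/B,tB]$ contains no breakpoint, and let $i$ be the maximizing index on this interval. Comparing terms at its two ends gives $\sigma_jt^j\le B^{-|i-j|}\sigma_it^i$ for all $j$. Hence
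$$\|R_{x,t}-J_i\|\le4/(B-1). \tag{8}$$

Level $x$ is *stable at $t$* if it has no breakpoint in $[t/B,tB^4]$. Its *rank* is then $\rho_x=d-i\in\{1,\dots,d\}$. In the next two lemmas, $t$ is fixed and $E_x=R_{x,t}$.

**Lemma 3.** Let $x$ be stable at $t$. Then $\operatorname{tr}E_x=\rho_x+O(d/B)$ and $E_x^2\approx E_x$. Moreover, $E_x[\mathbf z]E_x\approx E_x$ for every $\mathbf z$ of level $x$ with $|\mathbf z|\le Bt$.

*Proof.* The trace estimate follows from (2) and (8). By (8), $R_{x,t'}\approx E_x$ for $t\le t'\le tB^3$. Then (1) gives
$$E_x^2\approx R_{x,t}R_{x,2t}=2R_{x,2t}-R_{x,t}\approx E_x .$$
For the last claim, apply Lemma 2 at time $tB^3$. ∎

**Lemma 4.** Let $x\le y$ be stable at $t$. Then $\rho_x\ge\rho_y$. If $\rho_x=\rho_y$, then $E_x[\mathbf z]E_x\approx E_x$ for every $\mathbf z$ of level $y$ with $|\mathbf z|\le d^3t$.

*Proof.* Write $E=E_x$ and $F=E_y$. The word $\mathbf r_{x,t}$ has level $y$, so $FEF\approx F$ by Lemma 3. For $A=E-EFE$ we get
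$$A^2\approx E-2EFE+EFEFE\approx A .$$
Up to errors $O(d/B)$, we also have
$$\operatorname{tr}(EFE)=\operatorname{tr}(FE)=\operatorname{tr}(FEF)=\rho_y .$$
Hence $\operatorname{tr}A=\rho_x-\rho_y+O(d/B)$.

We round $A$ to an exact idempotent. Using the binomial series, define
$$A^*=\tfrac12I+(A-\tfrac12I)\bigl(I+4(A^2-A)\bigr)^{-1/2}.$$
Since $(2A-I)^2=I+4(A^2-A)$, we have $(A^*)^2=A^*$. Since $\|A\|\le2$, we have $A^*\approx A$. The trace of an idempotent equals its rank, so the integers $\operatorname{rank}A^*$ and $\rho_x-\rho_y$ differ by $O(d/B)<1$. They are equal, which proves $\rho_x\ge\rho_y$.

If $\rho_x=\rho_y$, then $A^*=0$ and $E\approx EFE$. The word $\mathbf r_{x,t}\mathbf z\mathbf r_{x,t}$ has level $y$ and expected length at most $Bt$. By Lemma 3,
$$E[\mathbf z]E\approx EF\bigl(E[\mathbf z]E\bigr)FE\approx EFE\approx E. \qquad∎$$

### Insertion and packing

The errors above are additive, while the probabilities we must track are polynomially small in $T$. The next lemma converts an additive error into a multiplicative one. Put $\nu=\lceil L\rceil$ and $p=2d^2\nu$.

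**Lemma 5.** Let $\mathbf u,\mathbf v,\mathbf x,\mathbf y$ be random words with $\|[\mathbf y][\mathbf x]-[\mathbf x]\|\le\zeta\le1/(64d^4)$, and let $1\le q\le p$. There is an $i$ with $0\le i<p$ such that
$$g(\mathbf u\,\mathbf x^i\,\mathbf y^q\,\mathbf x^{p-i}\,\mathbf v)\ge\kappa\bigl(g(\mathbf u\,\mathbf x^p\,\mathbf v)-1/T\bigr),\qquad\kappa=\Bigl(1-\frac1{2d^2}\Bigr)(1-32d^4\zeta)^p .$$

*Proof.* Write $X=[\mathbf x]$ and $Y=[\mathbf y]$, and let $\xi$ be a column of $X$. Divide $[0,1/(16d^3)]$ into $2d$ intervals of length $1/(32d^4)$. One of them has no entry of $\xi$ in its interior. Let $a$ be its left end and put $\varphi=\max(\xi-a,0)$.

Every positive entry of $\varphi$ is at least $1/(32d^4)$. Also $Y\varphi\ge0$ and $Y\varphi\ge Y\xi-a\ge\xi-a-\zeta$. Together these give $Y\varphi\ge(1-32d^4\zeta)\varphi$.

Let $G$ be the matrix with these columns $\varphi$, and let $H=X-G$. Then $G,H\ge0$, $\|H\|\le1/(16d^2)$, and
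$$Y^qX\ge Y^qG\ge(1-32d^4\zeta)^p\,G. \tag{9}$$

There are a probability vector $\alpha$ and a vector $h$ with entries in $[0,1]$ such that $g(\mathbf u\mathbf w\mathbf v)=\alpha[\mathbf w]h$ for all $\mathbf w$. Expand
$$\alpha X^ph=\sum_{D\subseteq\{1,\dots,p\}}\omega_D,$$
where $\omega_D\ge0$ is the term with $H$ in the positions of $D$ and $G$ elsewhere. A union bound over sets of $\nu$ positions gives
$$\sum_{|D|\ge\nu}\omega_D\le\binom p\nu(16d^2)^{-\nu}\le(e/8)^\nu\le1/T .$$
Therefore
$$\frac1p\sum_{i=0}^{p-1}\alpha X^iGX^{p-i-1}h=\sum_D\Bigl(1-\frac{|D|}p\Bigr)\omega_D\ge\Bigl(1-\frac1{2d^2}\Bigr)\bigl(\alpha X^ph-1/T\bigr).$$
Choose an $i$ whose term is at least the average, and apply (9). ∎

**Lemma 6.** Let $\mathbf w=\mathbf c_d\,\mathbf r_{m,u_d}\,\mathbf c_{d-1}\cdots\mathbf c_1\,\mathbf r_{m,u_1}\,\mathbf c_0$, where the $\mathbf c_j$ are random words of finite expected length. Let $n_j$ be one plus the expected length of the part of $\mathbf w$ after $\mathbf r_{m,u_j}$. Then $g(\mathbf w)\le\prod_{j=1}^dn_j/u_j$.

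*Proof.* Let $\chi$ be the indicator column of $\top$, and put $b_{\mathbf v}=([\mathbf v]-I)\chi$. This vector lists the probabilities of halting during $\mathbf v$, and its entry at $\top$ is $0$. Viewing $m$ as a one-letter word, we have $g(\mathbf w)=\pi[\mathbf w]b_m$.

The identity $b_{\mathbf c\mathbf v}=b_{\mathbf c}+[\mathbf c]b_{\mathbf v}$ shows that both $b_{\mathbf c}$ and $[\mathbf c]b_{\mathbf v}$ are at most $b_{\mathbf c\mathbf v}$. Every word has level $m$, so (7) gives $b_{\mathbf v}\le|\mathbf v|Q_m\chi$. For $\mathbf r=\mathbf r_{m,u}$, identity (1) then gives
$$[\mathbf r]b_{\mathbf v}\le\frac{|\mathbf v|}u\,b_{\mathbf r}\le\frac{|\mathbf v|}u\,b_{\mathbf r\mathbf v}.$$
Apply these inequalities to the factors of $\mathbf w$ from right to left, starting with $\mathbf v=m$. We obtain $[\mathbf w]b_m\le\bigl(\prod_jn_j/u_j\bigr)b_{\mathbf wm}$, and $b_{\mathbf wm}\le1$. ∎

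### Proof of Theorem 3

We may assume $d\ln d\le c_0L$ for a small absolute constant $c_0$, chosen after $C_1$, since otherwise (6) suffices. Put $W=L/(6d)$. Then $W\ge(\ln d)/(6c_0)$, while $\ln(3pd^4B^2)\le\ln W+O(\ln d+\ln C_1)$. For small enough $c_0$ we therefore have
$$e^W\ge(3pd^4B^2)^6,\qquad d\le L/200. \tag{10}$$

*Choice of scales.* Divide $[1,\sqrt T)$ into $3d$ windows of the form $[A,Ae^W)$. Fewer than $d$ windows contain a breakpoint of level $m$. Counted over all levels, there are at most $(m+1)(d-1)$ breakpoints, so fewer than $d$ windows contain more than $m+1$ of them. Choose $d$ windows of neither kind, with left ends $A_1<\dots<A_d$.

By (10), the interval $[A_j,A_je^{W/2})$ contains at least $W/(24\ln B)$ disjoint intervals of the form $[t/B,tB^5)$. Choose one with the fewest breakpoints and call its parameter $t_j$. The number of levels that are not stable at $t_j$ is at most
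$$U=\frac{24(m+1)\ln B}{W}=\frac{144(m+1)\,d\ln B}{L}. \tag{11}$$

Put $u_j=A_je^W/B^2\ge t_j$. Level $m$ has no breakpoint in the window. It is thus stable at $t_j$, and (8) gives
$$R_{m,u_j}\approx R_{m,t_j}. \tag{12}$$

*Construction.* We maintain a random word $\mathbf w=\mathbf s_d\cdots\mathbf s_1$ with one segment for each chosen window. We describe the operations on segment $j$, writing $\mathbf r_x=\mathbf r_{x,t_j}$ and $E_x=R_{x,t_j}$.

By Lemma 4, the rank is nonincreasing on the stable levels. Group these levels by rank, and let $x_i$ and $y_i$ be the least and greatest levels in the $i$-th group. Then
$$x_1\le y_1<x_2\le y_2<\dots<x_n\le y_n=m,\qquad n\le d.$$
Put $y_0=0$. All levels below $x_1$, and all levels strictly between $y_i$ and $x_{i+1}$, are unstable. Hence
$$\sum_{i=1}^n(x_i-y_{i-1})\le U+d. \tag{13}$$

Let $\mathbf x_i=\mathbf r_{x_1}\cdots\mathbf r_{x_i}$, with $\mathbf x_0$ empty. The segment starts as $(\mathbf r_{x_1}\wedge0)^p$ and passes through stages $i=1,\dots,n$. At the start of stage $i$, it contains a distinguished run
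$$\bigl(\mathbf x_{i-1}(\mathbf r_{x_i}\wedge y)\bigr)^p\qquad\text{with }y=y_{i-1}.$$
The stage has two steps.

1. *Raise* $y$ in this run, one unit at a time, until $y=x_i$. The run is now $\mathbf x_i^p$.
2. *Insert* a word $\mathbf y^q$ into this run, at the position that Lemma 5 gives for the current whole word $\mathbf w$. If $i<n$, take $\mathbf y=\mathbf x_i(\mathbf r_{x_{i+1}}\wedge y_i)$ and $q=p$. The inserted word is the distinguished run for the next stage. If $i=n$, take $\mathbf y=\mathbf x_n\mathbf r_{m,u_j}$ and $q=1$.

We check the hypothesis of Lemma 5. For $i<n$, the word $\mathbf z=(\mathbf r_{x_{i+1}}\wedge y_i)\mathbf x_{i-1}$ has level $y_i$ and expected length at most $d^3t_j$. The levels $x_i$ and $y_i$ have equal rank. So Lemma 4 gives
$$[\mathbf y][\mathbf x_i]=[\mathbf x_{i-1}]\,E_{x_i}[\mathbf z]E_{x_i}\approx[\mathbf x_{i-1}]E_{x_i}=[\mathbf x_i].$$
For $i=n$, first apply (12) and then argue in the same way with $\mathbf z=\mathbf r_m\mathbf x_{n-1}$.

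Thus Lemma 5 always applies with $\zeta=C/B$ for an absolute constant $C$. For large enough $C_1$,
$$\kappa^{d^2}\ge\tfrac12\exp(-128d^8\zeta\nu)\ge\tfrac12T^{-1/100}. \tag{14}$$

*Lengths.* Apart from $\mathbf r_{m,u_j}$, segment $j$ always consists of at most $dp+1$ blocks of expected length at most $d^3t_j$. These contribute at most $2pd^4A_je^{W/2}$. The word $\mathbf r_{m,u_j}$ contributes at most $d^2u_j\le A_je^W$. By (10), at all times
$$|\mathbf s_j|\le2A_je^W,\qquad|\mathbf w|\le2d\sqrt T. \tag{15}$$

*Upper bound on $g$.* The final word has the form required by Lemma 6. Each segment with index below $j$ has expected length at most $2A_j$, because the windows are disjoint. Hence
$$n_j\le1+2pd^4A_je^{W/2}+2dA_j\le3pd^4A_je^{W/2}.$$
By (10), $n_j/u_j\le3pd^4B^2e^{-W/2}\le e^{-W/4}$. Lemma 6 gives
$$g(\mathbf w_{\mathrm{final}})\le e^{-dW/4}=T^{-1/24}. \tag{16}$$

*Lower bound on $g$.* We interleave the operations of the segments as follows. Whenever the next operation of some segment is an insertion, we perform it. Otherwise we perform the next raise in all unfinished segments at once, and call this a *round*. There are at most $d^2$ insertions. By (13), the number $K$ of rounds is at most $U+d$.

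By (15) and Markov's inequality, the current word has length at least $T$ with probability at most $2dT^{-1/2}$. The initial word consists of zeros, so (3) gives $g(\mathbf w_{\mathrm{initial}})\ge\frac12$.

Let $\mathbf w$ and $\mathbf w'$ be the words before and after a round. Couple them by using the same samples of all underlying words $\mathbf r_{x,t}$. They are then always neighbors, with $\mathbf w\le\mathbf w'$. By (4) and the length bound,
$$g(\mathbf w')\ge e^{-1}\bigl(g(\mathbf w)-3dT^{-1/2}\bigr).$$
Combining the rounds with the insertions, and using Lemma 5 and (14), we obtain
$$g(\mathbf w_{\mathrm{final}})\ge\tfrac14T^{-1/100}e^{-K}-3d(d^2+K)\,T^{-1/2}.$$

If $K\le L/100$, the right side is at least $\frac14T^{-1/50}-6L^3T^{-1/2}$. This contradicts (16) for large $T$. Hence $U+d\ge K>L/100$, and (10) gives $U>L/200$. By (11),
$$m+1>\frac{L^2}{28800\,d\ln B}=\Omega\!\left(\frac{L^2}{d\ln d}\right). \qquad∎$$
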